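\documentclass[conference, 10pt]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\bs}{\boldsymbol}
\newcommand{\Cs}{C_{\mathrm{sum}}}

\begin{document}

\title{High-SNR Equal-Rate and Sum Capacities of\\ Reciprocal AWGN Three-Way Channels,\\ with the Exact Order of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study three nodes that each send a message to the other two over a complex AWGN channel with fixed non-zero gains, independent receiver noises, and average power constraints. Suppose that the gains are reciprocal, and that the powers grow in proportion to $P$ while all else is fixed. We show that the equal-rate capacity and the sum capacity then fall short of the bounds given by the cuts around the three receivers, coherent-combining gain included, by $\Theta(P^{-1/2})$. Achievability uses a lattice scheme in which the nodes correlate their signals before they know one another's messages. The converse is a dependence-balance argument and does not need reciprocity. When the link SNRs are reciprocal as well, we evaluate the full cut-set bound on the equal rate and show that it is not achievable at any SNR. For the symmetrical channel with any SNR $P>0$, the equal-rate capacity $C$ satisfies $4^C+2^C/8\le 9(1+2P)/8\le 4^C+2^C/4$, and it is strictly larger than the capacity without feedback.
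\end{abstract}

\section{Introduction}

Shannon's inner and outer bounds for the two-way channel~\cite{shannon} differ in one respect: the first uses independent inputs, and the second allows any joint distribution. Nodes with independent messages can become correlated only through feedback, and doing so sometimes enlarges the rate region~\cite{dueck}. On the additive white Gaussian noise (AWGN) two-way channel, correlation is of no use, and the two bounds meet~\cite{han}.

A third node changes this. Each receiver now hears two transmitters, and their signals can add coherently. Among the message patterns for three nodes~\cite{meulen}, we take up the \emph{conferencing} one, in which every node must learn both of the other messages. Coherent combining is delicate here. Node 1 should be correlated with node 2 for the benefit of node 3, but whatever node 2 can predict about the signal of node 1 tells node 2 nothing.

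Earlier capacity results for this channel rest on assumptions that remove part of the difficulty. Eswaran and Gastpar~\cite{eswaran} let all nodes observe one common output. For that symmetrical model, they showed that a scheme derived from Kramer's modulated estimate correction~\cite{kramer} is sum-rate optimal above a signal-to-noise ratio (SNR) threshold, and at all SNRs under per-symbol power constraints. Ong~\cite{ong} allowed independent noises, average power constraints and unequal links, and found the equal-rate capacity when the SNRs are reciprocal. His model has random phases, which rule out coherent combining. For the related channel with unicast messages, the capacity region is known to within a constant~\cite{chaaban}.

This paper treats independent noises and fixed phases together. As far as we know, the published bounds for this case stay a constant apart at high SNR. In the symmetrical channel with SNR $P$, for instance, coding without feedback gives each node the rate $\frac12\log(1+2P)$, while the cut-set bound is $\frac12\log(1+9P/4)$. For reciprocal gains, we show that the gaps for the equal rate and the sum rate close at high SNR, and we find the order of the remainder.

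In our scheme, the nodes first send new lattice codewords with power of order $\sqrt P$, and all of them decode the sum. Each node then spends almost all of its power on a rotated copy of the part of its codeword that the sum does not predict. These three signals are correlated, although in general no node knows the other two. A geometric lemma shows that such signals attain every trade-off between the receivers that the cut-set bound allows. The ingredients have a history. Decoding a sum of lattice points is from~\cite{wilson,nazer}, sending modulated estimation errors is from~\cite{ozarow,kramer}, our lattice shaping is from~\cite{campello}, and lattice list decoding appears in~\cite{song}.

The converse shows that the power spent on new information cannot be of smaller order. It uses the dependence-balance idea of Hekstra and Willems~\cite{hekstra}, in the form that Tandon and Ulukus~\cite{tandon} gave it for two cooperating Gaussian transmitters; see~\cite{gohari} for a general framework. We apply it across all three cuts, with one input covariance in common.

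\subsection{Main Results}

For fixed non-zero gains, independent noises and average power constraints, we obtain
\begin{enumerate}
\item the equal-rate and sum capacities of every channel with reciprocal gains, up to a remainder of exact order $P^{-1/2}$ as all powers grow in proportion to $P$ (Theorem~\ref{thm:main});
\item an explicit upper bound on the equal-rate capacity that is strictly below the cut-set bound at every SNR, when both the gains and the SNRs are reciprocal (Theorem~\ref{thm:full}); and
\item for the symmetrical channel, bounds that fix the coefficient of the remainder to within a factor of two, and a proof that feedback increases the equal-rate capacity at every SNR (Theorem~\ref{thm:sym}).
\end{enumerate}

\section{Channel Model}

Throughout, $(i,j,k)$ is an arbitrary ordering of the nodes $1,2,3$, and logarithms are to base 2. At time $t$, node $k$ receives
\begin{equation}
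Y_k[t]=H_k[t]+Z_k[t],\quad H_k\triangleq G_{ik}X_i+G_{jk}X_j .
\end{equation}
The gains are non-zero complex constants known to all nodes. The noises $Z_k[t]\sim\mathcal{CN}(0,N_k)$ are independent over $k$ and $t$.

A code of length $n$ consists of
\begin{itemize}
\item independent uniform messages $W_k\in\{1,\dotsc,2^{nR_k}\}$;
\item encoders that form $X_k[t]$ from $W_k,Y_k[1],\dotsc,Y_k[t-1]$, subject to $\frac1n\sum_tE|X_k[t]|^2\le P_k$; and
\item decoders that estimate $(W_i,W_j)$ from $W_k$ and the $n$ outputs of node $k$.
\end{itemize}
The capacity region $\mathcal C$ is the closure of the set of rate triplets for which the probability of any error can be made to vanish. The equal-rate capacity $C$ is the largest $R$ with $(R,R,R)\in\mathcal C$. The sum capacity $\Cs$ is the largest value of $R_1+R_2+R_3$ on $\mathcal C$.

Let $\gamma_{ij}=|G_{ij}|^2P_i/N_j$. We call the channel
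\begin{enumerate}
\item \emph{gain-reciprocal} if $G_{ij}=G_{ji}$ for all pairs;
\item \emph{fully reciprocal} if, in addition, $\gamma_{ij}=\gamma_{ji}$, as happens when the nodes have equal powers and equal noise variances; and
\item \emph{symmetrical} if $G_{ij}=1$, $N_k=1$ and $P_k=P$.
\end{enumerate}
In a gain-reciprocal channel, replacing $X_k$ by $X_k/G_{ij}$ and $Y_k$ by $Y_k/(G_{ik}G_{jk})$ gives the equivalent \emph{unit-gain form}
\begin{equation}
Y_k=X_i+X_j+Z_k, \label{eq:unit}
\end{equation}
with rescaled powers and noise variances.

By \emph{high SNR} we mean that $P_k=p_kP$ and $P\to\infty$, with the gains, the $N_k>0$ and the $p_k>0$ fixed. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on these fixed quantities. Independent Gaussian codebooks with multiple-access decoding give
\begin{equation}
\Cs/3\ge C\ge\tfrac12\log\big(1+2\min_{i\ne j}\gamma_{ij}\big). \label{eq:base}
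\end{equation}

\section{Outer Bounds to the Capacity Region}

No reciprocity is assumed in this section.

\subsection{The Cut-Set Bound}

Let $\mathcal K$ be the set of $3\times3$ positive semidefinite matrices $\mathbf K$ with $\mathbf K_{kk}\le P_k$. Write $E_{\mathbf K}$ for expectation when $(X_1,X_2,X_3)$ has second-moment matrix $\mathbf K$, and define
\begin{align*}
a_k(\mathbf K)&=\min_{c\in\mathbb C}E_{\mathbf K}|H_k-cX_k|^2,\\
b_k(\mathbf K)&=\min_{c,c'\in\mathbb C}E_{\mathbf K}|X_k-cX_i-c'X_j|^2,\\
g_k&=|G_{ki}|^2/N_i+|G_{kj}|^2/N_j .
\end{align*}
The cut-set bound~\cite[Thm.~15.10.1]{cover} says that each triplet in $\mathcal C$ satisfies, for some $\mathbf K\in\mathcal K$ and all $k$,
\begin{align}
R_i+R_j&\le\log(1+a_k(\mathbf K)/N_k), \label{eq:cut1}\\
R_k&\le\log(1+g_kb_k(\mathbf K)). \label{eq:cut2}
\end{align}
Put
\begin{equation*}
\Gamma=\max_{\mathbf K\in\mathcal K}\min_k\frac{a_k(\mathbf K)}{N_k},\qquad
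\Gamma_{\rm s}=\max_{\mathbf K\in\mathcal K}\prod_k\Big(\frac{a_k(\mathbf K)}{N_k}\Big)^{1/3}.
\end{equation*}
Both are positive, are proportional to $P$, and are unchanged by passing to \eqref{eq:unit}. The receiver cuts \eqref{eq:cut1} give
\begin{align}
C&\le\overline C\triangleq\tfrac12\log(1+\Gamma)=\tfrac12\log\Gamma+O(1/P), \label{eq:cbar}\\
\Cs&\le\overline C_{\rm sum}\triangleq\max_{\mathbf K\in\mathcal K}\tfrac12\sum_k\log\Big(1+\frac{a_k(\mathbf K)}{N_k}\Big)\nonumber\\
&\hphantom{{}\le\overline C_{\rm sum}}=\tfrac32\log\Gamma_{\rm s}+O(1/P). \label{eq:csbar}
\end{align}

\subsection{A Dependence-Balance Bound}

The quantity
\begin{equation*}
f_k=(2^{R_k}-1)/g_k
\end{equation*}
is the power that node $k$ needs to deliver rate $R_k$ to the other two nodes when they pool their outputs. The next lemma charges this power against the rate flowing \emph{into} node $k$.

\begin{lemma}\label{lem:outer}
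For each triplet in $\mathcal C$ there is a $\mathbf K\in\mathcal K$ with the following properties for every $k$. The matrix stays positive semidefinite when $f_k$ is subtracted from $\mathbf K_{kk}$, and for all $c\in\mathbb C$,
\begin{equation}
N_k(2^{R_i+R_j}-1)+|c|^2f_k\le E_{\mathbf K}|H_k-cX_k|^2. \label{eq:outer}
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:outer}]
Take a sequence of codes with vanishing error probability. For each code, let $\mathbf K$ be the time average of the second-moment matrices of the inputs. Fix $k$, and put
\begin{equation*}
O_l[t]=G_{kl}X_k[t]+Z_l[t],\qquad l\in\{i,j\}.
\end{equation*}
Let $Q_t$ collect $(O_i[s],O_j[s],Y_k[s])$ for all $s<t$.

The input $X_k[t]$ is a function of $(W_k,Q_t)$. We have $Y_i=O_i+G_{ji}X_j$, and likewise for $Y_j$. By induction on $t$, the inputs $X_i[t],X_j[t]$ and all earlier outputs of nodes $i$ and $j$ are functions of $(W_i,W_j,Q_t)$. Let $\phi_l$ be the density of $Z_l$. As the noises are independent, the density of $Q_t$ given the messages is
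\begin{equation*}
\prod_{s<t}\prod_{l\in\{i,j\}}\phi_l(O_l[s]-G_{kl}X_k[s])\cdot\prod_{s<t}\phi_k(Y_k[s]-H_k[s]).
\end{equation*}
The first factor depends on the messages only through $W_k$, and the second only through $(W_i,W_j)$. Hence $X_k[t]$ and $(X_i[t],X_j[t])$ are independent given $Q_t$. The matrix
\begin{equation*}
\mathbf B=\frac1n\sum_tE\Cov\big((X_1[t],X_2[t],X_3[t])\,\big|\,Q_t\big)
\end{equation*}
therefore has $\mathbf B_{ki}=\mathbf B_{kj}=0$. Also, $0\preceq\mathbf B\preceq\mathbf K$.

Fano's inequality gives
\begin{align*}
nR_k-o(n)&\le I(W_k;Q_{n+1}|W_i,W_j)\\
&\le\sum_t\big[h(O_i[t],O_j[t]\,|\,Q_t)-h(Z_i,Z_j)\big]\\
&\le n\log(1+g_k\mathbf B_{kk}).
\end{align*}
In the second line, $Y_k[t]$ drops out because, given $(W_i,W_j,Q_t)$, it is a known signal plus independent noise. The third line uses the Gaussian maximum-entropy bound and Jensen's inequality. In the same way,
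\begin{align*}
n(R_i+R_j)-o(n)&\le I(W_i,W_j;Q_{n+1}|W_k)\\
&\le\sum_t\big[h(Y_k[t]\,|\,Q_t)-h(Z_k)\big]\\
&\le n\log(1+E_{\mathbf B}|H_k|^2/N_k).
\end{align*}
Thus $\mathbf B_{kk}\ge f_k-o(1)$ and $E_{\mathbf B}|H_k|^2\ge N_k(2^{R_i+R_j}-1)-o(1)$. Since $\mathbf B$ is block diagonal, it stays positive semidefinite when $\mathbf B_{kk}$ is set to zero, and
\begin{equation*}
E_{\mathbf B}|H_k-cX_k|^2=E_{\mathbf B}|H_k|^2+|c|^2\mathbf B_{kk}.
\end{equation*}
Both claims now follow up to $o(1)$ from $\mathbf B\preceq\mathbf K$. The matrix $\mathbf K$ does not depend on $k$, and $\mathcal K$ is compact, so we may pass to a limit and then to the closure.
\end{IEEEproof}

This bound improves on \eqref{eq:cut1} in every direction. Let $\mathcal K_1$ denote $\mathcal K$ at $P=1$.

\begin{lemma}\label{lem:weighted}
Let $\mu_1,\mu_2,\mu_3\ge0$ be not all zero, and put $F=\max_{\mathbf K\in\mathcal K_1}\sum_k\mu_ka_k(\mathbf K)$. There is a $\kappa_0>0$, independent of $P$, such that each triplet in $\mathcal C$ satisfies
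\begin{equation}
\sum_k\mu_kN_k(2^{R_i+R_j}-1)\le FP-\kappa_0\min_kf_k. \label{eq:weighted}
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:weighted}]
The function
\begin{equation*}
L(\bs c,\mathbf K)=\sum_k\mu_kE_{\mathbf K}|H_k-c_kX_k|^2
\end{equation*}
is continuous, convex in $\bs c\in\mathbb C^3$, and linear on the compact convex set $\mathcal K_1$. By the minimax theorem~\cite{sion}, $F=\inf_{\bs c}\max_{\mathbf K\in\mathcal K_1}L$. The inner maximum is at least $\sum_k\mu_kp_k|c_k|^2$, so the infimum is attained at some $\bs c^*$. Then $L(\bs c^*,\cdot)\le FP$ on $\mathcal K$.

Take $\mathbf K$ from Lemma~\ref{lem:outer}. The left side of \eqref{eq:weighted} is at most $L(\bs c^*,\mathbf K)-\sum_k\mu_k|c_k^*|^2f_k$. This proves the lemma unless every $\mu_kc_k^*$ is zero.

In that case, $L(\bs c^*,\mathbf K)=\sum_k\mu_kE_{\mathbf K}|H_k|^2$. Let $f=\min_kf_k$. Averaging the first claim of Lemma~\ref{lem:outer} over $k$ gives $\mathbf K\succeq(f/3)\mathbf I$. Choose $k$ with $\mu_k>0$. Add a number of modulus $f/3$ to $\mathbf K_{ij}$, and its conjugate to $\mathbf K_{ji}$. The new matrix is still in $\mathcal K$, and for a suitable phase, $L$ grows by $\frac23\mu_k|G_{ik}G_{jk}|f$. So $L(\bs c^*,\mathbf K)$ is below $FP$ by at least this amount.
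\end{IEEEproof}

\section{Capacity Inner Bound for the Gain-Reciprocal Model}

In this section, the channel is in the unit-gain form \eqref{eq:unit}.

\subsection{A Lattice Scheme with Coherent Combining}

Each node superposes three layers. A \emph{lattice layer} introduces new information, a \emph{coherent layer} completes its delivery one block later, and a \emph{Gaussian layer} evens out the differences between the receivers.

The parameters are $v_k>0$, $u_k\ge0$, $\beta_k\in\mathbb C$, $\nu>0$, and $\epsilon_k\in\{0,1\}$, with at most one $\epsilon_k$ equal to zero. For independent $S_k\sim\mathcal{CN}(0,v_k)$, define
\begin{equation}
S=\sum_k\epsilon_kS_k,\qquad T_k=S_k-E[S_k|S], \label{eq:T}
\end{equation}
and
\begin{align*}
A_k&=\Var(\beta_iT_i+\beta_jT_j\,|\,T_k),\\
s_k&=\epsilon_iv_i+\epsilon_jv_j,\qquad M_k=N_k+u_i+u_j,\\
d_k&=\frac{v_iv_j}{s_k}\cdot\frac{M_k+s_k}{M_k+s_k+A_k},\qquad
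\delta_k=\Big[\log\frac{d_k}{\nu}\Big]^+.
\end{align*}

\begin{lemma}\label{lem:inner}
Let $r_1,r_2,r_3\ge0$. Suppose that, for all $(i,j,k)$,
\begin{align}
\epsilon_kv_k+u_k+|\beta_k|^2\Var(T_k)&\le P_k, \label{eq:power}\\
s_kM_k/(s_k+M_k)\le\nu&\le v_k, \label{eq:nu}\\
r_i+\delta_k&\le\log(1+u_i/N_k), \label{eq:single}\\
r_i+r_j+\delta_k&\le\log(M_k/N_k). \label{eq:pair}
\end{align}
Then the triplet with $R_k=\log(v_k/\nu)+r_k$ lies in $\mathcal C$.
\end{lemma}

\begin{table*}
\renewcommand{\arraystretch}{1.5}
\caption{Transmission and Decoding at Node $k$}
\label{table}
\centering
\begin{tabular}{c||c c c c c}
\bfseries Block & 1 & 2 & $\dotsm$ & $B$ & $B+1$\\ \hline
New layers & $\epsilon_k\bs S_k^{(1)}+\bs U_k^{(1)}$ & $\epsilon_k\bs S_k^{(2)}+\bs U_k^{(2)}$ & $\dotsm$ & $\epsilon_k\bs S_k^{(B)}+\bs U_k^{(B)}$ & ---\\
Coherent layer & --- & $\beta_k\bs T_k^{(1)}$ & $\dotsm$ & $\beta_k\bs T_k^{(B-1)}$ & $\beta_k\bs T_k^{(B)}$\\
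Decoded first & --- & messages of block 1 & $\dotsm$ & messages of block $B-1$ & messages of block $B$\\
Decoded next & $\bs S^{(1)}$ & $\bs S^{(2)}$ & $\dotsm$ & $\bs S^{(B)}$ & ---
\end{tabular}
\end{table*}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:inner}]
Fix $\eta>0$. We send $B$ messages per node in $B+1$ blocks of length $n$. Siegel's mean value theorem~\cite{siegel} states that, for any $V>0$, there is a random lattice $\Lambda\subset\mathbb R^{2n}=\mathbb C^n$ of covolume $V$ such that every Borel set $\mathcal E$ contains on average $\mathrm{vol}(\mathcal E)/V$ non-zero points of $\Lambda$. Draw one such lattice with $V=(\pi e\nu2^\eta)^n$.

\emph{Codebooks.} A message of node $k$ is a pair $(m,m')$ with rates $[\log(v_k/\nu)-2\eta]^+$ and $[r_k-\eta]^+$. Independently for each node and block:
\begin{enumerate}
\item Draw a $\mathcal{CN}(0,v_k\mathbf I)$ vector and keep only its coset modulo $\Lambda$. Draw the codewords $\bs S_k(m)$ independently from the conditional law of the vector given that coset, as in~\cite{campello}.
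\item Draw independent codewords $\bs U_k(m,m')\sim\mathcal{CN}(0,u_k\mathbf I)$.
\end{enumerate}
Given $\Lambda$, each $\bs S_k(m)$ has exactly the law $\mathcal{CN}(0,v_k\mathbf I)$.

\emph{Encoding.} Let $\bs S_k^{(b)}$ and $\bs U_k^{(b)}$ be the codewords selected in block $b$. Form $\bs S^{(b)}$ and $\bs T_k^{(b)}$ by applying the linear maps \eqref{eq:T} to each coordinate. Having decoded $\bs S^{(b-1)}$, node $k$ sends
\begin{equation*}
\epsilon_k\bs S_k^{(b)}+\bs U_k^{(b)}+\beta_k\bs T_k^{(b-1)}
\end{equation*}
in block $b$; see Table~\ref{table}. A node falls silent if its total energy would exceed $n(B+1)P_k$, and we count this as an error.

It suffices to bound the probability of the first error. We may therefore analyze each step with the signals that would be sent in the absence of errors. In that system, the selected codewords and the noises are independent white Gaussian vectors, jointly independent of $\Lambda$. Each layer occupies only $B$ blocks, so by \eqref{eq:power} and the law of large numbers, the energy limit is respected with high probability (w.h.p.). We need two more facts.

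\emph{Fact 1: w.h.p., the selected $\bs S_k$ differs from all other words in its codebook.} Let $\phi$ be its Gaussian density and $\phi_\Lambda(\bs s)=\sum_{\bs\lambda\in\Lambda}\phi(\bs s+\bs\lambda)$. Another codeword equals $\bs S_k$ with conditional probability $\phi(\bs S_k)/\phi_\Lambda(\bs S_k)$. Now $\phi_\Lambda$ is the density of the coset on a torus of volume $V$, so $\Pr\{\phi_\Lambda(\bs S_k)\le2^{-n\eta/4}/V\}\le2^{-n\eta/4}$. Also, $\phi(\bs S_k)\le(\pi ev_k)^{-n}2^{n\eta/4}$ w.h.p. The ratio is thus at most $(\nu/v_k)^n2^{3n\eta/2}$ w.h.p. There are at most $(v_k/\nu)^n2^{-2n\eta}$ other codewords, and the union bound applies.

\emph{Fact 2: list decoding.} Suppose that a node knows the coset of $\Lambda$ containing some vector. Suppose also that it has an estimate of the vector whose error is white Gaussian, independent of $\Lambda$, with variance at most $d$ per coordinate. Let it list all points of the coset within distance $(nd2^{\eta/2})^{1/2}$ of the estimate. The list contains the vector w.h.p. The ball has volume at most $(\pi ed2^{\eta/2})^n$. Conditioning on the error and using Siegel's theorem, we see that the mean number of false entries is at most $(d/\nu)^n2^{-n\eta/2}$.

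\emph{Decoding.} At the end of block $b\ge2$, node $k$ already has $\bs S^{(b-1)}$ and the residual
\begin{equation}
\bs U_i^{(b-1)}+\bs U_j^{(b-1)}+\bs Z_k^{(b-1)}. \label{eq:res}
\end{equation}
It takes the following steps. Only Step 3 is needed in block 1, and only Steps 1 and 2 in block $B+1$.

\emph{Step 1.} Order $i,j$ so that $\epsilon_j=1$. Given $(S,S_k)$, the variable $S_i$ determines $S_j$, and it has variance $v_iv_j/s_k$ for either value of $\epsilon_i$. The signal $\beta_iT_i+\beta_jT_j$ is then an affine function of $S_i$. Its conditional variance is $A_k$, because $S$ is independent of $(T_1,T_2,T_3)$. In block $b$, this signal is received in independent Gaussian noise of variance at most $M_k+s_k$. The least-squares estimate of $\bs S_i^{(b-1)}$ therefore has error variance at most $d_k$.

The node forms the list of Fact 2. Each entry determines a pair $(\bs S_i^{(b-1)},\bs S_j^{(b-1)})$. The node maps the pair to the smallest indices $(m_i,m_j)$ having these codewords, and discards it if there are none. By Fact 1, the true indices appear w.h.p. The mean number of false pairs is at most $2^{n(\delta_k-\eta/2)}$.

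\emph{Step 2.} The node searches over the listed $(m_i,m_j)$ and all $(m_i',m_j')$ for a unique pair $\bs U_i(m_i,m_i')$, $\bs U_j(m_j,m_j')$ that is jointly typical with \eqref{eq:res}. The list is independent of these two codebooks.

On average, at most $2\cdot2^{n(r_i+\delta_k-\eta/2)}$ candidates have a wrong index for $\bs U_i$ only. With a small enough typicality parameter, each passes with probability at most $2^{-n(\log(1+u_i/N_k)-\eta/4)}$. The same holds with $j$ in place of $i$. On average, at most $2\cdot2^{n(r_i+r_j+\delta_k-\eta/2)}$ candidates have both indices wrong, and each passes with probability at most $2^{-n(\log(M_k/N_k)-\eta/4)}$. By \eqref{eq:single} and \eqref{eq:pair}, both messages of block $b-1$ are found w.h.p.

\emph{Step 3.} The node can now subtract the coherent layers from block $b$. This leaves $\epsilon_i\bs S_i^{(b)}+\epsilon_j\bs S_j^{(b)}$, which lies in a known coset, in noise of variance $M_k$. The least-squares error variance is $s_kM_k/(s_k+M_k)\le\nu$. By Fact 2, the list w.h.p. holds the correct vector and nothing else. The node thus obtains $\bs S^{(b)}$ and the residual \eqref{eq:res} for block $b$.

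The error probability averaged over the ensemble vanishes as $n\to\infty$, so good deterministic codes exist. Finally, let $B\to\infty$ and $\eta\to0$.
\end{IEEEproof}

\subsection{The Coherent Layer Matches the Receiver Cuts}

The signals $\beta_kT_k$ are linearly dependent, whereas an optimal $\mathbf K$ may have full rank. The freedom in the phases of the $\beta_k$ makes up for the missing dimension.

\begin{lemma}\label{lem:geometry}
Let $\mathbf K\in\mathcal K$ have $a_k(\mathbf K)>0$ for all $k$. There are parameters $(\epsilon_k,v_k,\beta_k)$ with $|\beta_k|^2\Var(T_k)=P_k$ and $A_k\ge a_k(\mathbf K)$ for all $k$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:geometry}]
Raising the diagonal of $\mathbf K$ cannot reduce any $a_k$, so assume $\mathbf K_{kk}=P_k$. The real part of $\mathbf K$ is the Gram matrix of some $\bs x_1,\bs x_2,\bs x_3\in\mathbb R^3$. Let $\bs x$ be their sum. Restricting $c$ to real values shows that $a_k$ is at most the squared distance from $\bs x$ to the line $\mathbb R\bs x_k$. In particular, $\bs x\ne0$. Put $\hat{\bs x}=\bs x/\|\bs x\|$.

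Let $\bs z_k$ be the component of $\bs x_k$ orthogonal to $\bs x$, and let $\rho_k=\|\bs z_k\|$. Then $\sum_k\bs z_k=0$, and the squared distance above is $\|\bs x\|^2\rho_k^2/P_k$. Hence $\rho_k>0$ and
\begin{equation}
a_k(\mathbf K)\le\sigma^2\rho_k^2/P_k, \label{eq:rho}
\end{equation}
where
\begin{equation*}
h_k\triangleq\sqrt{P_k-\rho_k^2},\qquad\sigma\triangleq h_1+h_2+h_3\ge\|\bs x\|.
\end{equation*}

Now multiply all $\bs z_k$ by a common factor $t$, and update $\rho_k$, $h_k$ and $\sigma$ accordingly. Choose $t$ to maximize $t\sigma$ over the range in which every $h_k$ is real. Then \eqref{eq:rho} remains true. The function $t\sigma$ vanishes at $t=0$, and its derivative tends to $-\infty$ at the other end of the range. So the maximum is interior, all $h_k$ are positive, and $\sigma=\sum_k\rho_k^2/h_k$. Equivalently,
\begin{equation}
w_1+w_2+w_3=2,\qquad w_k\triangleq P_k/(\sigma h_k). \label{eq:w}
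\end{equation}

Redefine $\bs x_k=h_k\hat{\bs x}+\bs z_k$. These vectors have squared norms $P_k$ and sum $\sigma\hat{\bs x}$. The squared distance from the sum to $\mathbb R\bs x_k$ is the right side of \eqref{eq:rho}. The projection of $\hat{\bs x}$ on this line is $\bs x_k/(\sigma w_k)$, so
\begin{equation*}
\bs e_k=2\bs x_k/(\sigma w_k)-\hat{\bs x}
\end{equation*}
is a unit vector. By \eqref{eq:w}, $\sum_kw_k\bs e_k=0$. The triangle inequality gives $w_k\le w_i+w_j$, that is, $w_k\le1$.

\emph{Case 1: some $w_k=1$.} Then $\bs e_i=\bs e_j=-\bs e_k$. So $\bs x_i$ and $\bs x_j$ point in the same direction and are orthogonal to $\bs x_k$. Take $\epsilon_k=0$, $\epsilon_i=\epsilon_j=1$ and $v_1=v_2=v_3=1$. Then $T_i=-T_j$ is independent of $T_k$, and suitable real coefficients give $(\beta_lT_l)_l$ the Gram matrix of $(\bs x_l)_l$.

\emph{Case 2: all $w_k<1$.} Take $\epsilon_k=1$ and $v_k=1-w_k$. The $v_k$ sum to 1, so
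\begin{equation}
\Var(T_k)=v_kw_k,\qquad\Cov(T_i,T_j)=-v_iv_j. \label{eq:covT}
\end{equation}
The $\bs e_k$ lie in a plane. Choose orthonormal coordinates in it such that $\hat{\bs x}$ projects to $(\cos\psi,0)$, and write $\bs e_k=(\cos\varphi_k,\sin\varphi_k)$. Define the column vectors
\begin{equation*}
\bs y_k=\pm\big(\cos\tfrac{\varphi_k}2,\sin\tfrac{\varphi_k}2\big)^T,\qquad
\bs\zeta=\big(\cos\tfrac\psi2,\imath\sin\tfrac\psi2\big)^T.
\end{equation*}
Then
\begin{equation}
|\bs y_k^T\bs\zeta|^2=\frac{1+\cos\varphi_k\cos\psi}2=\frac{1+\langle\bs e_k,\hat{\bs x}\rangle}2=\frac{h_k^2}{P_k}. \label{eq:overlap}
\end{equation}
From \eqref{eq:w} and $\sum_kw_k\bs e_k=0$, we get $\sum_kw_k\bs y_k\bs y_k^T=\mathbf I$. The $3\times2$ matrix with rows $\sqrt{w_k}\,\bs y_k^T$ thus extends to an orthogonal matrix. The added column has entries $\pm\sqrt{v_k}$, and we choose the signs of the $\bs y_k$ to make them positive. Orthogonality of the rows gives $\sqrt{w_iw_j}\,\bs y_i^T\bs y_j=-\sqrt{v_iv_j}$.

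By \eqref{eq:covT}, we may therefore write $T_k=\sqrt{v_kw_k}\,\bs y_k^T\bs\xi$ with $\bs\xi\sim\mathcal{CN}(0,\mathbf I_2)$. Set $\beta_k=\sigma\sqrt{w_k/v_k}\,\bs y_k^T\bs\zeta$. By \eqref{eq:overlap}, $\beta_kT_k$ has variance $\sigma^2w_k^2h_k^2/P_k=P_k$. Moreover, $\sum_k\beta_kT_k=\sigma\bs\zeta^T\bs\xi$, and so
\begin{equation*}
A_k=\sigma^2\big(1-|\bs y_k^T\bs\zeta|^2\big)=\sigma^2\rho_k^2/P_k.
\end{equation*}
In both cases, \eqref{eq:rho} completes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:high}
Fix $D>0$ and $\mathbf K\in\mathcal K_1$ with all $a_k(\mathbf K)>0$. There is a constant $c$ such that, for all large $P$, the region $\mathcal C$ contains every triplet that satisfies, for all $k$, $|R_k-\frac12\log P|\le D$ and
\begin{equation}
R_i+R_j\le\log\big(Pa_k(\mathbf K)/N_k\big)-cP^{-1/2}. \label{eq:high}
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:high}]
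Apply Lemma~\ref{lem:geometry} at $P=1$, and call the results $\epsilon_k,v_k^\circ,\beta_k^\circ,A_k^\circ$. For constants $\lambda$ and $M$ to be chosen, set
\begin{align*}
u_k&=(M+N_k-N_i-N_j)/2, & \nu&=M,\\
v_k&=\lambda\sqrt{MP}\,v_k^\circ, & \beta_k&=\beta_k^\circ\Big(\frac{P'}{\lambda\sqrt{MP}}\Big)^{1/2},
\end{align*}
where $P'=P-\max_k(v_k+u_k)/p_k=P-O(\sqrt P)$. Then $M_k=M$ and $A_k=A_k^\circ P'$. Conditions \eqref{eq:power} and \eqref{eq:nu} hold for large $P$, and
\begin{equation}
d_k=\frac{v_iv_j}{A_k^\circ P}\big(1+O(P^{-1/2})\big). \label{eq:d}
\end{equation}
Thus $d_k/\nu\to\lambda^2v_i^\circ v_j^\circ/A_k^\circ$, whatever $M$ is. Fix $\lambda$ so that the three limits exceed 1. Then $\delta_k=\log(d_k/M)$ for large $P$.

Put $r_k=R_k-\log(v_k/M)$. For large $P$, both $|r_k-\frac12\log M|$ and $\delta_k$ are bounded by a constant that does not depend on $M$. The right side of \eqref{eq:single} grows like $\log M$. We can therefore fix $M$ so large that $u_k\ge0$, $r_k\ge0$ and \eqref{eq:single} hold. The last condition, \eqref{eq:pair}, reads
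\begin{equation*}
R_i+R_j\le\log\frac{v_iv_j}{d_kN_k}.
\end{equation*}
By \eqref{eq:d} and $A_k^\circ\ge a_k(\mathbf K)$, it follows from \eqref{eq:high} when $c$ is large enough. Lemma~\ref{lem:inner} now applies.
\end{IEEEproof}

\section{Capacity of the Gain-Reciprocal Model at High SNR}

\begin{theorem}\label{thm:main}
Consider a gain-reciprocal channel with fixed gains and noise variances, and powers $P_k=p_kP$. There are constants $0<c_1\le c_2<\infty$ such that, for all large $P$, both $\overline C-C$ and $\overline C_{\rm sum}-\Cs$ lie between $c_1P^{-1/2}$ and $c_2P^{-1/2}$. Equivalently,
\begin{align*}
C&=\tfrac12\log\Gamma-\Theta(P^{-1/2}),\\
\Cs&=\tfrac32\log\Gamma_{\rm s}-\Theta(P^{-1/2}).
\end{align*}
The lower bounds $c_1P^{-1/2}$ on the two gaps hold for all non-zero gains.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The two forms are equivalent by \eqref{eq:cbar} and \eqref{eq:csbar}.

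For achievability, apply Lemma~\ref{lem:high} to a matrix attaining $\Gamma$, with all rates equal to $\frac12(\log\Gamma-cP^{-1/2})$. For the sum rate, use a matrix attaining $\Gamma_{\rm s}$, and the triplet that meets all three inequalities \eqref{eq:high} with equality. In each case, $R_k-\frac12\log P$ tends to a limit that does not depend on $c$, so a suitable $D$ exists.

For the converse, let $\mathcal A$ be the set of $\bs\alpha\in\mathbb R^3$ with $0\le\alpha_k\le a_k(\mathbf K)/N_k$ for some $\mathbf K\in\mathcal K_1$ and all $k$. It is convex, since each $a_k$ is a minimum of linear functions. By \eqref{eq:base} and \eqref{eq:cut1}, a triplet attaining $C$ or $\Cs$ has total rate at least $\frac32\log P-O(1)$, and pair sums at most $\log P+O(1)$. Each of its rates is therefore at least $\frac12\log P-O(1)$, and $\min_kf_k$ is at least a positive multiple of $\sqrt P$.

The set $\mathcal A$ does not meet the open convex set $\{\bs\alpha:\min_k\alpha_k>\Gamma/P\}$. A separating hyperplane gives weights $\lambda_k\ge0$ with sum 1 such that $\sum_k\lambda_k\alpha_k\le\Gamma/P$ on $\mathcal A$. These weights do not depend on $P$. Lemma~\ref{lem:weighted} with $\mu_k=\lambda_k/N_k$ gives
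\begin{equation*}
2^{2C}-1\le\Gamma-c'\sqrt P
\end{equation*}
for some $c'>0$ and all large $P$. This is the claim for $C$.

Next, let $\bs\alpha^*$ maximize $\alpha_1\alpha_2\alpha_3$ on $\mathcal A$. First-order optimality gives $\sum_k\alpha_k/\alpha_k^*\le3$ on $\mathcal A$. Use Lemma~\ref{lem:weighted} with $\mu_k=1/(N_k\alpha_k^*)$, together with the inequality of arithmetic and geometric means. For some $c''>0$ and all large $P$,
\begin{equation*}
\frac{3P\,2^{2\Cs/3}}{\Gamma_{\rm s}}\le\sum_k\frac{2^{R_i+R_j}}{\alpha_k^*}\le3P-c''\sqrt P.
\end{equation*}
Taking logarithms gives the claim for $\Cs$.
\end{IEEEproof}

\section{Equal-Rate Capacity Bounds at Every SNR}

\subsection{The Fully Reciprocal Case}

With reciprocal SNRs and phase fading, the equal-rate capacity is $\frac12\log(1+\gamma+\gamma')$, where $\gamma$ and $\gamma'$ belong to the two weakest links~\cite{ong}. This equals the cut-set bound. With fixed reciprocal gains, the cut-set bound is still explicit, but it is never the capacity.

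\begin{theorem}\label{thm:full}
For a fully reciprocal channel, let $q_k=\sqrt{\gamma_{ik}\gamma_{jk}/\gamma_{ij}}$. Then
\begin{equation}
\Gamma=\max_{0\le s\le\min_kq_k}s\Big(\sum_k\sqrt{q_k-s}\Big)^2, \label{eq:Gamma}
\end{equation}
and $\overline C=\frac12\log(1+\Gamma)$ is the largest equal rate allowed by \eqref{eq:cut1} and \eqref{eq:cut2} together. Moreover,
\begin{equation}
4^C+\kappa(2^C-1)\le1+\Gamma, \label{eq:kappa-bound}
\end{equation}
where $\kappa>0$ is given by \eqref{eq:kappa} and depends only on the ratios of the SNRs. In particular, $C<\overline C$ at every SNR.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:full}]
In the form \eqref{eq:unit}, full reciprocity says that $P_kN_k$ is the same for all $k$. Scale all signals by a common factor to make it 1. Then $\gamma_{ij}=P_iP_j$, so $P_k=q_k$, $N_k=1/q_k$ and $g_k=q_i+q_j$.

By \eqref{eq:rho}, $\min_ka_k/N_k\le\sigma^2\min_k\rho_k^2$. Lowering every $\rho_k$ to the smallest one can only increase $\sigma$. So $\Gamma$ is at most the right side of \eqref{eq:Gamma}.

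Let $s$ attain that maximum, and put $h_k=\sqrt{q_k-s}$, $\sigma=\sum_kh_k$ and $w_k=q_k/(\sigma h_k)$. As in the proof of Lemma~\ref{lem:geometry}, the maximum is interior, $\sigma=s\sum_k1/h_k$, and $\sum_kw_k=2$. The first of these equations determines $s$ uniquely. With $\omega=e^{2\pi\imath/3}$, take the Gram matrix of the vectors $(h_k,\sqrt s\,\omega^k)\in\mathbb R\times\mathbb C=\mathbb R^3$. It has $a_k/N_k=\sigma^2s$ for all $k$, which proves \eqref{eq:Gamma}.

This matrix has determinant $\frac34\sigma^2s^2$. Its principal minor on $\{i,j\}$ is
\begin{equation*}
s(h_i^2+h_j^2+h_ih_j)+\tfrac34s^2\le\tfrac32s(q_i+q_j).
\end{equation*}
As $b_k$ is the determinant divided by this minor, $g_kb_k\ge\Gamma/2$. Since $(1+\Gamma/2)^2\ge1+\Gamma$, the equal rate $\overline C$ also satisfies \eqref{eq:cut2}.

Finally, put $c_k=1/w_k-1$ and $X=X_1+X_2+X_3$. Then $H_k-c_kX_k=X-X_k/w_k$. Because $\sum_kw_k=2$, we have the identity
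\begin{equation*}
\sum_kw_k|X-X_k/w_k|^2=\sum_k|X_k|^2/w_k.
\end{equation*}
Its expectation is at most $\sum_kq_k/w_k=\sigma^2$. Multiply \eqref{eq:outer}, with $c=c_k$, by $sw_k$ and sum over $k$. Using $\sum_kw_kN_k=1/s$, we get \eqref{eq:kappa-bound} with
\begin{equation}
\kappa=s\sum_k\frac{(1-w_k)^2}{w_k(q_i+q_j)}. \label{eq:kappa}
\end{equation}
This is positive because the $w_k$ cannot all equal 1, and it is unchanged when all SNRs are scaled together. Strictness follows from $C>0$.
\end{IEEEproof}

\subsection{The Symmetrical Case}

Without feedback, the inputs are independent and $H_k$ has average variance at most $2P$. Together with \eqref{eq:base}, this shows that the equal-rate capacity without feedback is $\frac12\log(1+2P)$.

\begin{theorem}\label{thm:sym}
For the symmetrical channel and every $P>0$,
\begin{equation}
4^C+\frac{2^C}8\;\le\;\frac98(1+2P)\;\le\;4^C+\frac{2^C}4, \label{eq:sym}
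\end{equation}
and
\begin{equation}
\tfrac12\log(1+2P)<C<\tfrac12\log(1+\tfrac94P). \label{eq:strict}
\end{equation}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sym}]
In Theorem~\ref{thm:full}, we have $q_k=\sqrt P$, $s=\sqrt P/2$ and $w_k=2/3$. Hence $\Gamma=9P/4$ and $\kappa=1/8$. This gives both upper bounds on $C$.

For the right inequality in \eqref{eq:sym}, let $y>0$ solve $y^2+y/4=\frac98(1+2P)$. We must show that $C\ge\log y$. If $P\le3/2$, then $y\le\sqrt{1+2P}$, and \eqref{eq:base} suffices. If $P>3/2$, then $2<y<P+\frac12$. In Lemma~\ref{lem:inner}, take $\epsilon_k=1$, $u_k=r_k=0$, and
\begin{equation*}
v_k=v\triangleq y-\tfrac12,\quad\nu=\frac vy,\quad\beta_k=\omega^k\sqrt{\frac{3(P-v)}{2v}}.
\end{equation*}
Conditions \eqref{eq:power} and \eqref{eq:nu} hold, and
\begin{equation*}
A_k=|\beta_i-\beta_j|^2v/2=\tfrac94(P-v).
\end{equation*}
By the choice of $y$, $1+2v+A_k=y^2$. So $d_k=v/y=\nu$ and $\delta_k=0$, and the rate $\log y$ is achievable.

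It remains to prove the left inequality in \eqref{eq:strict}. We first build a cooperative scheme, in the style of~\cite{leung}, that exactly ties with coding without feedback. We then reduce its power. All rates and powers below are backed off by arbitrarily small amounts, and energy is capped as in Lemma~\ref{lem:inner}.

For $p>0$, define $\ell>0$ and $q>0$ by
\begin{equation*}
\ell=\log\frac{(1+p)^2}{1+2p},\qquad\log\Big(1+\frac{2q}{1+2p}\Big)=\frac\ell3.
\end{equation*}
A frame has three blocks of length $n$. In block $k$, each node sends a new message with a Gaussian codeword of power $p$. Nodes $i$ and $j$ use rate $\log(1+p)$, and node $k$ uses rate $\log(1+2p)-\log(1+p)$. Nodes $i$ and $j$ decode everything by successive cancellation. Node $k$ can decode jointly once it is given a random bin index $J_k$, of $n\ell$ bits, of its two missing messages.

In the next frame, nodes $i$ and $j$ both superpose the same Gaussian codeword $\bs V_k(J_k)$, of length $3n$ and power $q/2$. Node $k$ knows $\bs V_i$ and $\bs V_j$ and cancels them. It then sees $2\bs V_k$ in noise of variance $1+2p$, so it can decode $J_k$ and cancel $\bs V_k$ too. Over many frames, this scheme uses power $p+q$ and gives the equal rate
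\begin{equation*}
\tfrac13\log\big((1+p)(1+2p)\big)=\tfrac12\log\big(1+2(p+q)\big).
\end{equation*}

Now cut $\bs V_2$ and $\bs V_3$ into segments of length $m$. Node 1 knows both codewords before the frame starts. For each segment, it chooses the sign that makes $\mathrm{Re}\langle\bs V_2,\pm\bs V_3\rangle\le0$. It broadcasts the signs in an extra slot at power $P$, which takes a fraction $O(1/m)$ of the time. Nodes 1 and 2 then send the signed version of $\bs V_3$.

Decoding is unaffected, because node 3 can undo the signs, and its noise is symmetric and independent of them. The mean powers of nodes 2 and 3 do not change. On a segment, $\mathrm{Re}\langle\bs V_2,\bs V_3\rangle$ is, given $\bs V_2$, Gaussian with variance $q\|\bs V_2\|^2/4$. So the power of node 1 falls by at least $c_0q/\sqrt m$, for an absolute constant $c_0>0$. By giving each node this role for a third of the time, we save $c_0q/(3\sqrt m)$ at every node.

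The sum $p+q$ is continuous in $p$, tends to 0 as $p\to0$, and is unbounded. On the set where $p+q\in[P,P+1]$, we have $q\ge q_0$ for some $q_0>0$. For large $m$, choose $p$ so that $p+q=P+c_0q_0/(3\sqrt m)$. The power constraint $P$ is then met, and
\begin{equation*}
C\ge\tfrac12\log\Big(1+2P+\frac{2c_0q_0}{3\sqrt m}\Big)-O(1/m).
\end{equation*}
For large $m$, this exceeds $\frac12\log(1+2P)$.
\end{IEEEproof}

\begin{remark}
By \eqref{eq:sym}, every limit point of $\sqrt P\,(\overline C-C)$ as $P\to\infty$ lies between $(\log e)/24$ and $(\log e)/12$.
\end{remark}

\begin{remark}
In the last part of the proof, coordination at rate $1/m$ buys a gain of order $1/\sqrt m$. A square-root effect of this kind is known for multiple-access channels with a cooperation facilitator~\cite{noorzad}.
\end{remark}

\section{Concluding Remarks}

On a gain-reciprocal AWGN three-way channel, independent receiver noises do not prevent the nodes from collecting the whole coherent-combining gain in the equal rate and the sum rate at high SNR. The remainder has order $P^{-1/2}$, and the inner and outer bounds give the same reason for it. Each node must emit about $\frac12\log P$ new bits per channel use. This takes power of order $\sqrt P$, and that power cannot be correlated with the signals of the other nodes.

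Ong~\cite{ong} remarked that decoding only a sum, the source of the lattice gain in two-way relaying, is undesirable when the relaying node needs the individual messages. With fixed phases, the sum has a different use. It is the common observation that correlates the nodes, while leaving each of them uncertain about the other two.

We have not found the exact capacity at any finite SNR, nor the coefficient of $P^{-1/2}$. The factor of two in \eqref{eq:sym} arises because the outer bound lets two nodes pool their observations of a new codeword, while in our scheme each node decodes alone. Reciprocity of the gains is used to align the lattices at all three receivers and to reach the form \eqref{eq:unit} needed in Lemma~\ref{lem:geometry}. We do not know whether the order $P^{-1/2}$ can be attained for general gains.

\end{document}
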